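\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\def\A{\mb{A}}
\def\B{\mb{B}}
\def\D{\mb{D}}
\def\F{\mb{F}}
\def\G{\mb{G}}
\def\Q{\mb{Q}}
\def\T{\mb{T}}
\def\U{\mb{U}}
\def\V{\mb{V}}
\def\W{\mb{W}}
\def\X{\mb{X}}
\def\Y{\mb{Y}}
\def\Z{\mb{Z}}
\def\bC{\mb{C}}
\def\bH{\mb{H}}
\def\bO{\mb{O}}
\def\bR{\mb{R}}
\def\bS{\mb{S}}
\def\I{\mb{I}}
\def\one{\mb{1}}
\def\Om{\boldsymbol{\Omega}}
\def\Ps{\boldsymbol{\Psi}}
\def\Th{\boldsymbol{\Theta}}
\def\Ga{\boldsymbol{\Gamma}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
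\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The optimal size of two-sided sketches for nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far a matrix can be compressed by oblivious row and column sketches if one still wants a nonnegative factorization of rank $r$ with error within a factor $1+\eps$ of the optimum. Gaussian sketches of size proportional to
\[
\frac r\eps\,\min\Big\{\frac1\eps,\ \sqrt{r+\log(1/\eps)}\Big\}
\]
suffice for every matrix, whatever its dimensions and conditioning. This size is also necessary, up to an absolute constant, for all $r$ above and all $\eps$ below absolute constants. The upper bound extends the exact recovery theorem of Chaudhry and Rebrova to arbitrary data, a case that they left open. The results concern the number of measurements, and we do not claim an efficient recovery algorithm.
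\end{abstract}

\maketitle

\section{Introduction}

Nonnegative matrix factorization (NMF) describes a dataset by additive combinations of a few nonnegative parts \cite{LS}. For a data matrix $\X\in\R^{m\times n}$ and a target rank $r\le\min\{m,n\}$, it is the problem
\begin{equation}\label{eq:nmf}
\opt(\X):=\min_{\Y\in\mc K}\|\X-\Y\|_F,\qquad \mc K:=\{\U\V^T:\ \U\in\R_+^{m\times r},\ \V\in\R_+^{n\times r}\}.
\end{equation}
The factors are much smaller than the data, so one would like to find them without keeping $\X$. A \emph{two-sided sketch} keeps only $\A_1\X$ and $\X\A_2$, where $\A_1\in\R^{k_1\times m}$ and $\A_2\in\R^{n\times k_2}$. If these matrices are \emph{oblivious}, that is, drawn independently of $\X$, the sketch can be collected in a single pass.

Chaudhry and Rebrova \cite[Theorem~1]{CR} proved that if $\opt(\X)=0$, then generic two-sided sketches with $k_1,k_2\ge r$ define a compressed problem whose minimizers factor $\X$ exactly. Their results for $\opt(\X)>0$ use one-sided sketches. They lose a factor of at least $6$ in the squared error, and they have an additive term which is controlled by adapting the sketch to the data, at the cost of a second pass. A two-sided theorem for data without an exact factorization is the first open problem in \cite[Section~6]{CR}.

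We solve this problem with a relative error guarantee. Call $\Y\in\mc K$ \emph{$\eps$-optimal} for $\X$ if
\[
\|\X-\Y\|_F^2\le(1+\eps)\opt(\X)^2 .
\]
We show that the sketch size needed to find such a matrix is of order
\begin{equation}\label{eq:kappa}
\kappa(r,\eps):=\frac r\eps\,\min\Big\{\frac1\eps,\ \sqrt{r+\log(1/\eps)}\Big\}
\asymp
\begin{cases}
r/\eps^2, & r^{-1/2}\le \eps\le 1/2,\\
r^{3/2}/\eps, & e^{-r}\le\eps\le r^{-1/2},\\
r\sqrt{\log(1/\eps)}/\eps, & \eps\le e^{-r}.
\end{cases}
\end{equation}
In particular, the size $r/\eps$ familiar from sketched regression is not enough for NMF.

\subsection{Contributions and outline}
\emph{In Section~\ref{sec:lit}}, we compare our results with earlier ones and list the ideas that we borrow.

\emph{In Section~\ref{sec:upper}}, we prove that sketches of size $O(\kappa(r,\eps))$ suffice (Theorem~\ref{thm:upper}). We use two compressed problems, both different from the one in \cite{CR}:
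\begin{align*}
\text{(I)}\qquad&\min_{\U,\V\ge0}\|\hat\X-\U\V^T\|_F^2 &&\text{(in Proposition~\ref{prop:first})},\\
\text{(II)}\qquad&\min_{\U,\V\ge0}\|\hat\X+\tilde\bR-\U\V^T\|_F^2 &&\text{(in Proposition~\ref{prop:second})}.
\end{align*}
Here $\hat\X$ is a standard single-pass low-rank approximation, and a short argument shows that (I) works with size $r/\eps^2$. The correction $\tilde\bR$ imitates the residual $\X-\hat\X$ in the directions that distinguish competing factorizations. The main step (Theorem~\ref{thm:width}) shows that there are few such directions: although $\mc K$ has about $(m+n)r$ degrees of freedom, the complexity of the factorizations that can be \emph{optimal} is bounded independently of $m$, $n$ and the conditioning of $\X$. With a third sketch, the same argument needs $O((m+n)r/\eps+r^2(r+\log(1/\eps))/\eps^2)$ scalar measurements in total (Corollary~\ref{cor:core}).

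\emph{In Section~\ref{sec:lower}}, we prove the matching lower bound in all three regimes of \eqref{eq:kappa} (Theorem~\ref{thm:lower}). It holds for nonnegative data, every distribution of the sketching matrices and every recovery method. We construct NMF instances that contain many independent, tied choices, and then break the ties by a signal hidden in noise.

\emph{In Section~\ref{sec:future}}, we list the questions that remain.

\section{Related work on sketched factorizations}\label{sec:lit}

The closest work is \cite{CR}, discussed above. Earlier compressed NMF methods, such as \cite{TS,EMWK}, were supported by experiments. One can also project a low-rank approximation of $\X$ onto a structured set and apply the triangle inequality; see \cite{TYUC} for single-pass approximations and \cite{HABP} for NMF. This argument loses a constant factor. \emph{We obtain the factor $1+\eps$, with the optimal sketch size.}

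Relative error bounds are known for neighboring problems. Unconstrained low-rank approximation can be computed from $O((m+n)r/\eps)+\mathrm{poly}(r/\eps)$ linear measurements \cite{BWZ}. Projection-cost preserving sketches \cite{CEMMP} handle constraints on one factor when the other is free. Dexter, Drineas, Woodruff and Yasuda \cite{DDWY} treat $k$-means and sparse dictionary learning in one pass. Following \cite{RSW}, they list candidate solutions by guessing a sketch of one factor, and compare the candidates using another sketch. Our candidates are built in a similar way. Their count needs one factor to have bounded integer entries, and it depends on the dimensions. \emph{Here both factors are real and constrained, and the count is dimension-free.}

Amsel et al.\ \cite{Amsel} find a $(3+\eps)$-approximation from any finite family $\mc F$ with $\tilde O(\sqrt{\log|\mc F|}/\eps^2)$ adaptive matrix-vector products, and an update to their paper reports the factor $1+\eps$. The square root in \eqref{eq:kappa} is of the same kind. Applied to a net of $\mc K$, however, their bound grows like $\sqrt{(m+n)r}$ and has an additive error.

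Our upper bound also uses the idea of removing a low-rank part before stochastic estimation, as in Hutch++ \cite{MMMW}, the description of nonnegative factorizations by few real variables \cite{AGKM,Moitra}, and Dudley's chaining and packing arguments \cite{Dudley}. In the lower bound, encoding constraints in an NMF instance is in the spirit of \cite{Vavasis,Shitov}, and forcing many binary variables with a single square is an idea of Pardalos and Vavasis \cite{PV}. The Gaussian channel argument follows Price and Woodruff \cite{PW}. That $r^3$ bits could matter was suggested by Kupavskii's bounds on the VC-dimension of polytopes with few vertices \cite{Kupavskii}.

\subsection{Notation}
We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the spectral or Euclidean norm, and $\Z_{i:}$, $\Z_{:l}$ for rows and columns. The vector of ones is $\one$. The letters $C,c$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to positive absolute constants. Logarithms are natural. The set $\mc K$ is closed: if $\U\ge0$ has unit columns and $\V\ge0$, then $\|\V\|_F\le\|\U\V^T\|_F$. So the minimum in \eqref{eq:nmf} is attained. Arbitrary choices of nets and minimizers are made by a fixed measurable rule.

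\section{Compressed problems with near-optimal solutions}\label{sec:upper}

\begin{theorem}[Sufficient sketch size]\label{thm:upper}
Let $r\le\min\{m,n\}$ and $0<\eps\le1/2$. Let $\A_1\in\R^{k_1\times m}$ and $\A_2\in\R^{n\times k_2}$ be independent standard Gaussian matrices with $k_1,k_2\ge C\kappa(r,\eps)$. There is a rule that forms a matrix $\tilde\X$ from $\A_1,\A_2,\A_1\X,\X\A_2$ such that, for every $\X\in\R^{m\times n}$, with probability at least $0.9$ all solutions
\[
\tilde\U,\tilde\V\in\argmin_{\U\in\R_+^{m\times r},\,\V\in\R_+^{n\times r}}\|\tilde\X-\U\V^T\|_F^2
\]
satisfy $\|\X-\tilde\U\tilde\V^T\|_F^2\le(1+\eps)\opt(\X)^2$. If $\opt(\X)=0$, then $\tilde\U\tilde\V^T=\X$ almost surely.
\end{theorem}

\begin{remark}[Implementation considerations]
When $\kappa=r/\eps^2$ we use problem (I). Its data matrix is stored as a product of two thin matrices, so the objective and its gradients cost $O((m+n)\kappa r)$ operations. Otherwise we use problem (II), which is formed by an exhaustive construction. As in \cite{CR}, the guarantee is about global minimizers, and finding them is NP-hard in general \cite{Vavasis}.
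\end{remark}

In this section $\tau=\opt(\X)$, the matrix $\Y_0\in\mc K$ is optimal for $\X$, and $k\ge r$ is an integer. If $\tilde\Y\in\mc K$ is optimal for some matrix $\tilde\X$, expanding $\|\tilde\X-\tilde\Y\|_F^2\le\|\tilde\X-\Y_0\|_F^2$ gives
\begin{equation}\label{eq:excess}
\|\X-\tilde\Y\|_F^2-\tau^2\le2\langle\X-\tilde\X,\Y_0-\tilde\Y\rangle .
\end{equation}
Both compressed problems are designed to make this inner product small.

\subsection{Two-sided compression: a low-rank surrogate}
We need the following known estimates.

\begin{theorem}[{\cite[Propositions 10.1, 10.2 and Theorems 10.5, 10.6]{HMT}}]\label{thm:hmt}
Let $\G$ be a standard Gaussian matrix and let $d,p\ge2$.
\begin{enumerate}
\item[(a)] For fixed $\bS,\T$, we have $\E\|\bS\G\T\|\le\|\bS\|\|\T\|_F+\|\bS\|_F\|\T\|$.
\item[(b)] If $\G$ is $d\times(d+p)$, then $\E\|\G^\dagger\|\le e\sqrt{d+p}/p$.
\item[(c)] Let $\G$ be $n\times(d+p)$ with $d+p\le\min\{m,n\}$, let $P$ be the orthogonal projection onto the range of $\X\G$, and let $\Delta^2=\sum_{j>d}\sigma_j^2(\X)$. Then
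\[
\E\|\X-P\X\|_F\le\sqrt{1+\tfrac d{p-1}}\,\Delta,\qquad
\E\|\X-P\X\|\le\Big(1+\sqrt{\tfrac d{p-1}}\Big)\sigma_{d+1}(\X)+\frac{e\sqrt{d+p}}p\,\Delta .
\]
\end{enumerate}
\end{theorem}

Let $\Ps$ consist of $8k$ rows of $\A_1$ and $\Om$ of $4k$ columns of $\A_2$. Let $\Q$ be an orthonormal basis of the range of $\X\Om$. As in \cite{TYUC}, set
\[
\hat\X:=\Q(\Ps\Q)^\dagger\Ps\X,\qquad\text{and let}\quad \bR:=\X-\hat\X .
\]

\begin{proposition}[Problem (I)]\label{prop:first}
With probability at least $0.99$,
\begin{equation}\label{eq:pilot}
\|\bR\|_F\le C_0\tau\quad\text{and}\quad\|\bR\|\le C_0\tau/\sqrt k,
\end{equation}
where $C_0$ is an absolute constant. In this case every $\tilde\Y\in\mc K$ optimal for $\hat\X$ satisfies
$\|\X-\tilde\Y\|_F^2\le(1+C\sqrt{r/k})\tau^2$. If $\tau=0$, then $\bR=0$ almost surely.
\end{proposition}

\begin{proof}
Let $\F=(\I-\Q\Q^T)\X$. Almost surely $\Ps\Q$ has full column rank, so $\bR=\F-\Q(\Ps\Q)^\dagger\Ps\F$. If $\X$ has rank less than $4k$, then $\F=\bR=0$ almost surely. Otherwise apply Theorem~\ref{thm:hmt}(c) with $d=p=2k$. Since $\sum_{j>r}\sigma_j^2(\X)\le\tau^2$, we have $\sigma_{2k+1}(\X)\le\tau/\sqrt k$, and hence $\E\|\F\|_F\lesssim\tau$ and $\E\|\F\|\lesssim\tau/\sqrt k$. Given $\Om$, the matrices $\Ps\Q$ and $\Ps\F$ are independent because $\Q^T\F=0$, and
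\[
\E\|(\Ps\Q)^\dagger\|\lesssim k^{-1/2},\qquad \E\|\Ps\F\|_F\le\sqrt{8k}\|\F\|_F,\qquad \E\|\Ps\F\|\le\sqrt{8k}\|\F\|+\|\F\|_F .
\]
Markov's inequality gives \eqref{eq:pilot}. Finally, $\Y_0-\tilde\Y$ has rank at most $2r$ and Frobenius norm at most $2\|\hat\X-\Y_0\|_F\lesssim\tau$. So the right side of \eqref{eq:excess} is $O(\sqrt r\,\|\bR\|\,\tau)$.
\end{proof}

\subsection{Two-sided compression: a corrected surrogate}
Since $\hat\X$ is known, the unused part of the sketch gives independent measurements of $\bR$. We first use a few of them to locate $\bR$ roughly. Let $\Ps'$ be $8$ new rows of $\A_1$ and $\Om'$ be $8$ new columns of $\A_2$. With $C_1=\max\{12C_0,144\}$, put
\[
a_i=\frac{\|\bR_{i:}\Om'\|}{\sqrt8},\qquad b_l=\frac{\|\Ps'\bR_{:l}\|}{\sqrt8},\qquad t=C_1\big(\opt(\hat\X)+\|\mb a\|+\|\mb b\|\big),
\]
and define the compact set
\begin{equation}\label{eq:conf}
\mc R:=\Big\{\F\in\R^{m\times n}:\ \|\F\|\le\frac t{\sqrt k},\quad\sum_i\frac{\|\F_{i:}\|^4}{a_i^2}\le t^2,\quad\sum_l\frac{\|\F_{:l}\|^4}{b_l^2}\le t^2\Big\}.
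\end{equation}
Here $0/0=0$ and $x/0=\infty$ for $x>0$. By the Cauchy--Schwarz inequality, for $\F\in\mc R$ and any set $I$ of rows,
\begin{equation}\label{eq:rows}
\sum_{i\in I}\|\F_{i:}\|^2\le t\Big(\sum_{i\in I}a_i^2\Big)^{1/2},
\end{equation}
and likewise for columns. In particular, $\|\F\|_F\le t$.

\begin{lemma}\label{lem:conf}
With probability at least $0.95$, we have $\bR\in\mc R$ and $t\lesssim\tau$.
\end{lemma}

\begin{proof}
Condition on $\bR$ satisfying \eqref{eq:pilot}. Then $a_i^2$ is distributed as $\|\bR_{i:}\|^2\chi^2_8/8$, and $\E[8/\chi_8^2]=4/3$. The same holds for columns. By Markov's inequality, with probability at least $0.96$ the four quantities $\|\mb a\|^2$, $\|\mb b\|^2$, $\sum_i\|\bR_{i:}\|^4/a_i^2$ and $\sum_l\|\bR_{:l}\|^4/b_l^2$ are at most $144\|\bR\|_F^2$. Then Cauchy--Schwarz gives $\|\bR\|_F\le12\|\mb a\|$, so the last two quantities are at most $t^2$. Also $\tau\le\opt(\hat\X)+\|\bR\|_F\le12t/C_1$, so $\|\bR\|\le t/\sqrt k$. Finally $t\lesssim\tau$, because $\opt(\hat\X)\le\tau+\|\bR\|_F$.
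\end{proof}

The factorizations that may still be optimal form the set
\[
\mc S:=\{\Y\in\mc K:\ \Y\text{ is optimal for }\hat\X+\F\text{ for some }\F\in\mc R\}.
\]
The next theorem is deterministic. We prove it in Subsection~\ref{sec:width}.

\begin{theorem}[Complexity of optimal factorizations]\label{thm:width}
Let $k\ge r$, and let $\hat\X\in\R^{m\times n}$, $\mb a\in\R^m_+$, $\mb b\in\R^n_+$ and $t>0$ satisfy $\opt(\hat\X),\|\mb a\|,\|\mb b\|\le t$. There is a seminorm $\nn{\cdot}$ on $\R^{m\times n}$, depending only on these data, such that
\begin{enumerate}
\item[(a)] $\E\nn{\G}\lesssim t\,r\sqrt{r+\log k}$ for a standard Gaussian matrix $\G$;
\item[(b)] $|\langle\F-\F',\Y-\Y'\rangle|\le2\nn{\F-\F'}+Crt^2/k$ for all $\F,\F'\in\mc R$ and $\Y,\Y'\in\mc S$.
\end{enumerate}
\end{theorem}

So it is enough to estimate $\bR$ in this seminorm. Let $\sqrt k\,\B$ consist of $k$ new columns of $\A_2$, and define the correction
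\begin{equation}\label{eq:correction}
\tilde\bR\in\argmin_{\F\in\mc R}\nn{\F-(\bR\B)\B^T}.
\end{equation}
If $t=0$, set $\tilde\bR=0$. All of this is determined by the sketch. The error is bounded by the usual Gaussian decoupling argument.

\begin{lemma}\label{lem:decouple}
Let $\nn{\cdot}$ be any seminorm, let $\bR$ be fixed, and let $\B$ have $\ell$ columns and independent $N(0,1/\ell)$ entries. Then
$\E\nn{\bR\B\B^T-\bR}\le2\ell^{-1/2}\,\E\|\bR\B\|\cdot\E\nn{\G}$.
\end{lemma}

\begin{proof}
Let $\B'$ be an independent copy of $\B$. Then $\B_\pm=(\B\pm\B')/\sqrt2$ are independent copies of $\B$ too, and $\B\B^T-\B'\B'^T=\B_+\B_-^T+\B_-\B_+^T$. By Jensen's inequality, the left side is at most $2\E\nn{\bR\B_+\B_-^T}$. Given $\B_+$, the matrix $\bR\B_+\B_-^T$ is centered Gaussian with covariance at most $\|\bR\B_+\|^2/\ell$ times the identity. Add an independent centered Gaussian matrix to reach this covariance, and apply Jensen's inequality again.
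\end{proof}

\begin{proposition}[Problem (II)]\label{prop:second}
With probability at least $0.9$, every $\tilde\Y\in\mc K$ optimal for $\hat\X+\tilde\bR$ satisfies
\[
\|\X-\tilde\Y\|_F^2\le\Big(1+C\,\frac{r\sqrt{r+\log k}}k\Big)\tau^2 .
\]
\end{proposition}

\begin{proof}
Condition on $\Ps,\Om,\Ps',\Om'$ for which the conclusion of Lemma~\ref{lem:conf} holds. If $t=0$, then $\bR=\tilde\bR=0$ and we are done. Otherwise $\Y_0,\tilde\Y\in\mc S$, and $\nn{\bR-\tilde\bR}\le2\nn{\bR-\bR\B\B^T}$ since $\bR$ is feasible in \eqref{eq:correction}. By \eqref{eq:excess} and Theorem~\ref{thm:width}(b),
\begin{equation}\label{eq:final}
\|\X-\tilde\Y\|_F^2-\tau^2\le8\nn{\bR-\bR\B\B^T}+Crt^2/k .
\end{equation}
Theorem~\ref{thm:hmt}(a) gives $\E\|\bR\B\|\le\|\bR\|+\|\bR\|_F/\sqrt k\le2t/\sqrt k$. By Lemma~\ref{lem:decouple}, Theorem~\ref{thm:width}(a) and Markov's inequality, the right side of \eqref{eq:final} is $O(t^2r\sqrt{r+\log k}/k)$ with probability at least $0.95$.
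\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $k=\lceil C_2\kappa(r,\eps)\rceil$ with a large constant $C_2$. We have used at most $8k+8$ rows of $\A_1$ and $5k+8$ columns of $\A_2$. If $\kappa=r/\eps^2$, let $\tilde\X=\hat\X$ and use Proposition~\ref{prop:first}. Otherwise let $\tilde\X=\hat\X+\tilde\bR$ and use Proposition~\ref{prop:second}, noting that $\log k\lesssim\log C_2+r+\log(1/\eps)$. If $\tau=0$, then almost surely $\hat\X=\X$ and $t=0$, so $\tilde\X=\X$.
\end{proof}

\begin{corollary}[Adding a third sketch]\label{cor:core}
For $0<\eps\le1/2$, an $\eps$-optimal factorization can be recovered with probability at least $0.9$ from
\[
O\Big(\frac{(m+n)r}\eps+\frac{r^2(r+\log(1/\eps))}{\eps^2}\Big)
\]
oblivious scalar linear measurements of $\X$.
\end{corollary}

\begin{proof}
Form $\hat\X$ and $\mc R$ with $k=\lceil Cr/\eps\rceil$. In place of $\X\B$, record $\langle\G_i,\X\rangle$ for $M$ independent standard Gaussian matrices $\G_i$, and replace $\bR\B\B^T$ in \eqref{eq:correction} by $M^{-1}\sum_i\langle\G_i,\bR\rangle\G_i$. Apply Lemma~\ref{lem:decouple} to $\bR$ written as a single row, with $\ell=M$. The right side of \eqref{eq:final} then has expectation $O(t^2r\sqrt{(r+\log k)/M}+rt^2/k)$. Choose $M$ to be a large multiple of $r^2(r+\log(1/\eps))/\eps^2$.
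\end{proof}

\subsection{Counting optimal factorizations}\label{sec:width}
We start with three tools. First, if $\Pi$ is the Euclidean projection onto a closed convex set containing $y$, then
\begin{align}
\|y-\Pi x\|^2&\le\|x-y\|^2-\|x-\Pi x\|^2,\label{eq:proj1}\\
\|x-\Pi x'\|^2&\le\|x-\Pi x\|^2+\|x-x'\|^2.\label{eq:proj2}
\end{align}
Inequality \eqref{eq:proj1} is the optimality condition for $\Pi x$. Applied to $x'$ and $y=\Pi x$, it gives
$\|x-\Pi x'\|^2-\|x-\Pi x\|^2\le-\|\Pi x-\Pi x'\|^2+2\langle x-x',\Pi x-\Pi x'\rangle$, which implies \eqref{eq:proj2}. Together they give $\|\Pi x-\Pi x'\|\le\|x-x'\|$.

Second, we fix a solution $\nu(\T,\mb c)$ of $\min_{\mb v\ge0}\|\T\mb v-\mb c\|$ for every $\T\in\R^{r\times r}$ and $\mb c\in\R^r$. For each set $I$ of linearly independent columns of $\T$, including the empty set, let $\mb v^I$ be the least squares solution supported on $I$. Let $\nu(\T,\mb c)$ be the first $\mb v^I$, in a fixed order of the sets, that satisfies the optimality conditions $\mb v^I\ge0$ and $\T^T(\T\mb v^I-\mb c)\ge0$. One exists, because the projection of $\mb c$ onto the cone $\T\R^r_+$ is a positive combination of independent columns. By Cramer's rule, $\mb v^I$ is a rational function of $(\T,\mb c)$ of degree $O(r)$ with denominator $\det(\T_I^T\T_I)>0$. The chosen set is determined by the signs of at most $(2r+1)2^r$ polynomials of degree $O(r)$.

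Third, we use Warren's theorem \cite{Warren} in the form of \cite[Corollary~2.1]{GJ}: if $p\ge d$, then $p$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(8e\Delta p/d)^d$ sign vectors in $\{-,0,+\}^p$. Hence the bound $(8e\Delta p)^d$ holds for all $p\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
By scaling, assume $t=1$. If $\Y$ is optimal for $\hat\X+\F$ with $\F\in\mc R$, then $\|\hat\X-\Y\|_F\le\opt(\hat\X)+2\|\F\|_F\le3$. So $\mc S$ has diameter at most $6$. Let $s_j=2^{-j}/\sqrt r$ for $j=0,\dots,J$, where $J$ is the last index with $s_J\ge1/\sqrt k$. Then
\begin{equation}\label{eq:J}
J\le\log k\quad\text{and}\quad2^{-J}\le2\sqrt{r/k}.
\end{equation}

\medskip\noindent\textbf{Step 1: Candidates at scale $j$.}
Let $\hat\X=\sum_l\sigma_l\mb p_l\mb q_l^T$ be a singular value decomposition. Then $\sum_{l>r}\sigma_l^2\le\opt(\hat\X)^2\le1$. Put $I_j=\{l>r:\sigma_l>s_j\}$. The ellipsoid
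\[
\Big\{(\mb w_l)_{l\in I_j}:\ \mb w_l\in\R^r,\ \sum_{l\in I_j}\|\mb w_l\|^2/\sigma_l^2\le r\Big\}
\]
has semiaxes $\sqrt r\sigma_l>\sqrt rs_j$, each repeated $r$ times. By comparing volumes, it has a $\sqrt rs_j$-net $\mc W_j$ with
\[
\log|\mc W_j|\le D_j:=r\sum_{l\in I_j}\log(3\sigma_l/s_j).
\]
The numbers $D_j$ are nondecreasing. Using $\log x\le x$,
\begin{equation}\label{eq:sumD}
\sum_{j=0}^J4^{-j}D_j=r\sum_{j=0}^Js_j^2D_j\le r^2\sum_{l>r}\ \sum_{j:\,s_j<\sigma_l}3\sigma_ls_j\le6r^2 .
\end{equation}
For $\Th\in\R^{r\times r}$ and $\mb w\in\mc W_j$, consider the $r\times n$ matrix
\begin{equation}\label{eq:C}
\bC=\Th\,[\mb q_1,\dots,\mb q_r]^T+\sum_{l\in I_j}\mb w_l\mb q_l^T .
\end{equation}
Let $\mc V_j\subset\R_+^{n\times r}$ consist of the matrices with rows $\nu(\T,\bC_{:1}),\dots,\nu(\T,\bC_{:n})$, over all such $\bC$ and all $\T\in\R^{r\times r}$. Define $\mc U_j\subset\R_+^{m\times r}$ in the same way from $\hat\X^T$, and let
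$\mc Y_j=\{\U\V^T:\U\in\mc U_j,\V\in\mc V_j\}$. An element of $\mc Y_j$ is described by two net points and $4r^2$ unrestricted real parameters.

\medskip\noindent\textbf{Step 2: Every $\Y\in\mc S$ is within $9\cdot2^{-j}$ of $\mc Y_j$.}
Let $\Y=\U\V^T$ be optimal for $\X'=\hat\X+\F$ with $\F\in\mc R$, and put $\delta=3\sqrt rs_j=3\cdot2^{-j}$. Write $\U=\Q\T$, where $\Q\in\R^{m\times r}$ has orthonormal columns. There is a matrix \eqref{eq:C} with
\[
\|\bC-\Q^T\X'\|_F\le\delta .
\]
Indeed, $\Th$ can match the first $r$ terms of $\Q^T\hat\X=\sum_l\sigma_l\Q^T\mb p_l\mb q_l^T$ exactly. The vector $(\sigma_l\Q^T\mb p_l)_{l\in I_j}$ lies in the ellipsoid, so it is within $\sqrt rs_j$ of the net. The remaining part of $\hat\X$ and the matrix $\F$ have spectral norm at most $s_j$, so each contributes at most $\sqrt rs_j$.

Let $\V'\in\mc V_j$ correspond to $\T$ and $\bC$. Then $\U\V'^T$ is the projection of $\X'+\Q(\bC-\Q^T\X')$ onto the convex cone $\{\U\W^T:\W\ge0\}$, while $\Y$ is the projection of $\X'$. By \eqref{eq:proj1} and \eqref{eq:proj2},
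\[
\|\U\V'^T-\Y\|_F\le\delta,\qquad\|\X'-\U\V'^T\|_F^2\le\opt(\X')^2+\delta^2 .
\]
Let $\Y''$ be the projection of $\X'$ onto the cone $\{\W\V'^T:\W\ge0\}$. Its error is at least $\opt(\X')$, so \eqref{eq:proj1} gives $\|\Y''-\U\V'^T\|_F\le\delta$. Repeat the construction of $\bC$ for $\X'^T$, with $\V'$ in place of $\U$. This gives $\U'\in\mc U_j$ with $\|\U'\V'^T-\Y''\|_F\le\delta$. Hence $\|\U'\V'^T-\Y\|_F\le3\delta$.

Fix $\Y_*\in\mc S$, put $\mc Y_{-1}=\{\Y_*\}$, and define the sets of increments
\[
\mc Z_j=\{\Z\in\mc Y_j-\mc Y_{j-1}:\ \|\Z\|_F\le27\cdot2^{-j}\},\qquad0\le j\le J .
\]
By telescoping, every $\Y\in\mc S$ can be written as
\begin{equation}\label{eq:chain}
\Y=\Y_*+\sum_{j=0}^J\Z_j+\Z_\infty,\qquad\Z_j\in\mc Z_j,\quad\operatorname{rank}\Z_\infty\le2r,\quad\|\Z_\infty\|_F\le9\cdot2^{-J}.
\end{equation}

\medskip\noindent\textbf{Step 3: The increments have small nets in a weighted seminorm.}
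Let $\rho(\Z)=\sum_{i,l}a_ib_l|Z_{il}|$ and $\eta=k^{-17}$. We claim that $\mc Z_j$ has an $\eta$-net $\mc T_j\subset\mc Z_j$ with respect to $\rho$ such that
\begin{equation}\label{eq:net}
\log(2|\mc T_j|)\le4D_j+Cr^2(r+\log k).
\end{equation}
Fix the at most four net points that describe an increment. There are at most $e^{4D_j}$ choices, and at most $8r^2$ real parameters remain. It suffices to show that if $N\ge2$ such increments have pairwise $\rho$-distances greater than $\eta$, then $\log N\lesssim r^2(r+\log k)$.

On the pairs $(i,l)$ with $a_ib_l>0$, consider the measure $\mu(i,l)=a_i^2b_l^2$, of total mass at most $1$. To $\Z$ associate the function $\zeta(i,l)=Z_{il}/(a_ib_l)$. Then $\int|\zeta|\,d\mu=\rho(\Z)$ and $\int\zeta^2d\mu\le27^2$. Clipping $\zeta$ to $[-L,L]$ with $L=4\cdot27^2/\eta$ changes it by at most $\eta/4$ in $L_1(\mu)$. So the $N$ clipped functions are $\eta/2$-separated. Draw $(i,l)$ proportionally to $\mu$ and $y$ uniformly from $[-L,L]$, and ask whether $Z_{il}>ya_ib_l$. Any two of our increments give different answers with probability at least $\eta/(4L)\ge c\eta^2$. By a union bound, some list of $M\lesssim\eta^{-2}\log N$ questions distinguishes all $N$ of them.

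An entry $Z_{il}$ involves at most four values of $\nu$, whose arguments are affine in the real parameters. For each of the at most $16^r$ choices of their supports, a question is a polynomial inequality of degree $O(r)$. So all $M$ answers are determined by the signs of $2^{O(r)}M$ polynomials of degree $O(r)$ in at most $8r^2$ variables. Warren's theorem gives
\[
\log N\lesssim r^2\big(r+\log(1/\eta)+\log(1+\log N)\big).
\]
This implies $\log N\lesssim r^2(r+\log k)$ and proves \eqref{eq:net}.

\medskip\noindent\textbf{Step 4: The weighted seminorm controls inner products with $\mc R$.}
We claim that
\begin{equation}\label{eq:cont}
\F\in\mc R,\quad\operatorname{rank}\Z\le4r,\quad\|\Z\|_F\le54,\quad\rho(\Z)\le\eta\qquad\Longrightarrow\qquad|\langle\F,\Z\rangle|\lesssim k^{-2}.
\end{equation}
Call row $i$ heavy if $\|\Z_{i:}\|>k^4a_i$, and column $l$ heavy if $\|\Z_{:l}\|>k^4b_l$. The sum of $a_i^2$ over the heavy rows is at most $54^2k^{-8}$, and likewise for columns. By \eqref{eq:rows}, the entries of $\F$ in heavy rows or columns have sum of squares at most $108k^{-4}$. They contribute $O(k^{-2})$ to $\langle\F,\Z\rangle$.

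Let $\Z'$ be $\Z$ with the heavy rows and columns set to zero. Its rank is at most $4r$. Suppose $\sigma=\|\Z'\|>0$, with unit singular vectors $\mb u=\Z'\mb v/\sigma$ and $\mb v=\Z'^T\mb u/\sigma$. Then $|u_i|\le k^4a_i/\sigma$ and $|v_l|\le k^4b_l/\sigma$, so
\[
\sigma=\mb u^T\Z'\mb v\le k^8\rho(\Z)/\sigma^2 .
\]
Thus $\sigma\le k^{-3}$, and $|\langle\F,\Z'\rangle|\le\|\Z'\|_F\le2\sqrt r\,k^{-3}\le2k^{-2}$. This proves \eqref{eq:cont}.

\medskip\noindent\textbf{Step 5: Summing over the scales.}
Define
\[
\nn{\bH}:=\sum_{j=0}^J\max_{\Z\in\mc T_j}|\langle\bH,\Z\rangle| .
\]
The bound for a maximum of Gaussian variables, \eqref{eq:net} and Cauchy--Schwarz give
\[
\E\nn{\G}\lesssim\sum_{j=0}^J2^{-j}\sqrt{\log(2|\mc T_j|)}\lesssim\sqrt{J+1}\,\Big(\sum_{j=0}^J4^{-j}D_j\Big)^{1/2}+r\sqrt{r+\log k}.
\]
With \eqref{eq:J} and \eqref{eq:sumD}, this is (a). For (b), replace each $\Z_j$ in \eqref{eq:chain} by a point of $\mc T_j$ within $\rho$-distance $\eta$, and apply \eqref{eq:cont} to $\F$ and to $\F'$. We get
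\[
|\langle\F-\F',\Y-\Y_*\rangle|\le\nn{\F-\F'}+\frac{C(J+1)}{k^2}+\frac2{\sqrt k}\cdot\sqrt{2r}\cdot9\cdot2^{-J}.
\]
By \eqref{eq:J}, the last two terms are $O(r/k)$. Adding the same bound for $\Y'$ proves (b).
\end{proof}

\section{Limits of compression}\label{sec:lower}

A \emph{scheme with $M$ measurements} consists of a random linear map $\mc L:\R^{m\times n}\to\R^M$, independent of the data, and a possibly randomized rule that returns a matrix in $\mc K$ given $\mc L$ and $\mc L(\X)$. The scheme is \emph{$\eps$-accurate} if, for every $\X\in\R_+^{m\times n}$, its output is $\eps$-optimal with probability at least $0.9$.

\begin{theorem}[Necessary sketch size]\label{thm:lower}
There are absolute constants $r_0,\eps_0,c,C>0$ with the following property. Let $r\ge r_0$, $0<\eps\le\eps_0$ and $m,n\ge C\kappa(r,\eps)$. Every $\eps$-accurate scheme has at least $c\,\kappa(r,\eps)^2$ measurements. If its sketch has the form $(\A_1\X,\X\A_2)$, then
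\[
k_1+k_2\ge c\,\kappa(r,\eps).
\]
\end{theorem}

Thus, for matrices with both dimensions of order $\kappa$, no oblivious linear sketch saves more than a constant factor. The theorem also shows that the second term in Corollary~\ref{cor:core} is optimal when $\eps^{-2}\ge r+\log(1/\eps)$.

We describe the hard instances as small systems of linear constraints, embed these systems in NMF, and then add noise. From here on, $n$ denotes the size of the noisy block of the data matrix.

\subsection{Programs with many independent choices}

\begin{definition}[Programs]
A \emph{program of size $q$} has at most $q$ variables with values in $[0,1]$ and at most $q$ linear forms in these variables. Each coefficient of a form is either a fixed real number or a \emph{parameter} ranging over $[0,1]$, and no parameter occurs twice. The program has a list of \emph{outputs}, each a variable or the constant $0$. It also has a list of \emph{tests}, each of which prescribes a closed interval for every form. The interval $\R$ switches a form off.

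A table $\bO$, with one row per test and one column per output, is \emph{attainable} if there is a single value of the parameters for which each test is satisfied by some values of the variables whose outputs form the corresponding row of $\bO$. The compact set of attainable tables is denoted by $\mc O$.
\end{definition}

The parameters are shared by all tests, and the variables are not. The number of tests does not count toward the size.

\begin{definition}[Selectors]
Fix $G$ disjoint groups of $N$ cells of the table. A \emph{selection} is a table with a single $1$ in each group and zeros in all other cells. A program is a \emph{$(G,N)$-selector} if all selections are attainable, and every attainable table vanishes outside the groups and has an entry equal to $1$ in each group.
\end{definition}

\begin{lemma}\label{lem:selectors}
Let $s\ge1$, $1\le g\le s^2$ and $N\ge2$ be integers. There exist
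\begin{enumerate}
\item[(a)] a $(gs,2)$-selector of size $O(s)$ with $2g$ tests and $2s$ outputs;
\item[(b)] an $(s^2,N)$-selector of size $O(s)$ with $s^2(N+1)$ tests and one output.
\end{enumerate}
\end{lemma}

\begin{proof}
Take variables $x,y,u_1,\dots,u_s$, parameters $(\theta_{ab})_{a,b\le s}$, and the forms
\[
u_a\quad(a\le s),\qquad x-\sum_au_a,\qquad\sum_a\theta_{ab}u_a-y\quad(b\le s).
\]
A test can set $u_a=0$ for $a\ne i$, require $x=\sum_au_a$, and set the last form to zero for $b=j$ only. The effect is $y=\theta_{ij}x$. Take a second copy, with its own variables and parameters, giving $y'=\theta'_{ij}x'$. Each test below addresses the same pair $(i,j)$ in both copies, and constraints not mentioned in a test are switched off.

For each pair in use, include one test that requires $x=x'=1$, $y=y'$, and that all outputs vanish. It is satisfiable exactly when $\theta_{ij}=\theta'_{ij}$. Call this common value $z$.

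\smallskip
(a) Use $g$ pairs, with one more test for each. This test requires $x=1$ and $x'=y$, so that $y=z$ and $y'=z^2$. It uses further variables $\xi_b,\bar\xi_b,z_b,w_b,p_b$ for $1\le b\le s$. With $z_0=w_0=0$, it requires
\[
\xi_b+\bar\xi_b=1,\qquad4z_b=3\xi_b+z_{b-1},\qquad16w_b=9\xi_b+6p_b+w_{b-1},\qquad p_b\ge\xi_b+z_{b-1}-1,
\]
as well as $z_s=y$ and $w_s=y'$. The outputs are the $\xi_b$ and $\bar\xi_b$, and each pair $(\xi_b,\bar\xi_b)$ in the row of such a test is a group. Since $p_b\ge0$,
\[
\xi_bz_{b-1}-p_b\le\min\{\xi_bz_{b-1},\,(1-\xi_b)(1-z_{b-1})\}\le\xi_b(1-\xi_b),
\]
where the last step follows by comparing $z_{b-1}$ with $1-\xi_b$. Therefore
\begin{align*}
16(w_b-z_b^2)&=9\xi_b(1-\xi_b)-6(\xi_bz_{b-1}-p_b)+(w_{b-1}-z_{b-1}^2)\\
&\ge3\xi_b(1-\xi_b)+(w_{b-1}-z_{b-1}^2).
\end{align*}
As $w_0=z_0^2$ and $w_s=z_s^2$, every $\xi_b$ is $0$ or $1$. Conversely, given any bits $\xi_b$, define $z_b$ by the recursion and take $p_b=\xi_bz_{b-1}$, $w_b=z_b^2$ and $z=z_s$. This satisfies the test. Different pairs use different parameters, so all selections are attainable.

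\smallskip
(b) Use all $s^2$ pairs and one output variable $o$. For each pair and each $t_l=l/N$, $1\le l\le N$, include a test that requires $x=1$ and $3x'-y=2-2t_l$. Then $x'\in[0,1]$, $y=z$, and $(z-t_l)^2=3y'-2y+t_l^2$. So the conditions
\[
z\ge1/N,\qquad(z-t_l)^2+(z-t_l)/N\ge0,\qquad o+N^2(z-t_l)^2\ge1
\]
are interval constraints on three linear forms in $y,y',o$, and these forms do not depend on $l$. Add them to the test. The second condition excludes $z\in(t_l-1/N,t_l)$, so the $N$ tests are all satisfiable exactly when $z\in\{t_1,\dots,t_N\}$. The third condition forces $o=1$ in the test with $t_l=z$ and allows $o=0$ in the others. These $N$ cells form a group.
\end{proof}

\subsection{Nonnegative matrices that run a program}
We need a matrix whose nonnegative factorization is unique, although its left factor has a kernel. Let $\bH_0$ be the $9\times6$ matrix with rows $\mb e_a+\mb e_{3+b}$, where $1\le a,b\le3$. Its kernel is spanned by $(1,1,1,-1,-1,-1)$.

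\begin{lemma}\label{lem:rigid}
Let $6p\le r$, and let $\bH$ be block diagonal, with $p$ blocks $\bH_0$ and $r-6p$ scalar blocks equal to $1$. Then $\bH$ has nonnegative rank $r$. Up to scaling and permutation, $\bH=\bH\cdot\I$ is its only nonnegative factorization with $r$ terms.
\end{lemma}

\begin{proof}
Each nonzero term of a nonnegative factorization is supported in one block, so it suffices to consider $\bH_0$. The right factor of a term is supported on a singleton or on a pair $\{a,3+b\}$. Row $(a,b)$ needs either its own pair or both of its singletons. If $\alpha$ of the first three singletons and $\alpha'$ of the last three occur, the number of terms is at least
\[
\alpha+\alpha'+9-\alpha\alpha'=10-(\alpha-1)(\alpha'-1)\ge6 .
\]
Equality requires $\alpha=\alpha'=3$, and then the six right factors are multiples of the unit vectors.
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
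Consider a program of size $q\le r/36$ with $n$ tests, $n$ outputs and $\mc O\ne\emptyset$, and let $0<\eps<1$. There are a matrix $\X(0)$ with both dimensions at most $n+2r$ and a map $\Y\mapsto\bO(\Y)\in\mc O$ with the following property. Let $\X(\D)$ be obtained by adding $\D$ to the lower right $n\times n$ block of $\X(0)$. If $\|\D\|_F\le n$, then $\X(\D)\ge0$, and every $\Y$ that is $\eps$-optimal for $\X(\D)$ satisfies
\begin{equation}\label{eq:embed}
\|\D-\bO(\Y)\|_F^2\le(1+\eps)\dist(\D,\mc O)^2+\eps .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Standard form.}
All forms are bounded in absolute value by some number $B$, so we may intersect all intervals with $[-B,B]$. For each form $f$, introduce a nonnegative variable $v$ and the equation $f-v=-B$. Introduce slack variables for the two bounds that a test puts on $v$, and for the upper bound of each original variable. All these variables are bounded. So one last slack variable can make the sum of all variables equal to a fixed large number $\beta\ge n$. Add a large multiple of this last equation to all the others.

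We now have $p\le6q$ variables $\mb u\in\R_+^p$ and at most $5q$ equations. Test $i$ reads
\begin{equation}\label{eq:standard}
\sum_{a=1}^pu_a(\mu_{ae}+\theta_{ae})=c_{ie}\quad\text{for every equation }e,\qquad\text{with }0\le\theta_{ae}\le\omega_{ae}.
\end{equation}
Here $\mu_{ae},c_{ie}\ge0$ are fixed, and $\omega_{ae}\in\{0,1\}$ indicates whether the coefficient contains a parameter.

\medskip\noindent\textbf{Step 2: The matrix.}
Let $\bH$ be as in Lemma~\ref{lem:rigid}. Vectors in $\R^r$ have $p$ blocks of length six and $r-6p$ leftover coordinates. Let $\W_1$ have the following columns:
\begin{itemize}
\item for each equation $e$, a column with $a$th block $(\mu_{ae},0,0,\omega_{ae},\omega_{ae},\omega_{ae})$ and leftover coordinates $0$;
\item a column with all blocks $(0,1,1,0,1,1)$ and leftover coordinates $1$;
\item a column with all blocks $(0,0,0,1,0,0)$ and leftover coordinates $0$.
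\end{itemize}
Let $\W_1(\theta)$ be obtained by adding $\theta_{ae}(1,1,1,-1,-1,-1)$ to block $a$ of column $e$. By the description of the kernel of $\bH_0$, the nonnegative solutions of $\bH\W=\bH\W_1$ are exactly the matrices $\W_1(\theta)$ with $0\le\theta_{ae}\le\omega_{ae}$. The last two columns cannot move, since each of their blocks has a zero in both triples.

Let $\bC$ be the matrix $(c_{ie})$ with two zero columns appended. A nonnegative row vector $\bar{\mb u}$ solves $\bar{\mb u}\W_1(\theta)=\bC_{i:}$ exactly when it is supported on the first coordinates of the blocks and these coordinates solve \eqref{eq:standard}.

Let $\W_2$ have one column per output, supported on the first coordinates of the blocks. Its entry in block $a$ is $2$ if the output is the variable $u_a$, and $1$ otherwise. Then $\W_2$ is the only nonnegative solution of $\bH\W=\bH\W_2$. Since $\sum_au_a=\beta$,
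\begin{equation}\label{eq:tables}
\mc O+\beta\one\one^T=\{\bar\U\W_2:\ \bar\U\ge0,\ \bar\U\W_1(\theta)=\bC\text{ for some admissible }\theta\}.
\end{equation}
For a large number $\Lambda$, define
\[
\X(\D)=\begin{pmatrix}\Lambda\bH&\Lambda^3\bH\W_1&\Lambda^2\bH\W_2\\0&\Lambda\bC&\beta\one\one^T+\D\end{pmatrix}.
\]
This matrix is nonnegative when $\|\D\|_F\le n$. For $\bar\U$ and $\theta$ as in \eqref{eq:tables}, the product
\[
\begin{pmatrix}\Lambda^2\bH\\\bar\U\end{pmatrix}\begin{pmatrix}\Lambda^{-1}\I&\Lambda\W_1(\theta)&\W_2\end{pmatrix}\in\mc K
\]
differs from $\X(\D)$ only in the lower left and lower right blocks. Hence
\begin{equation}\label{eq:optupper}
\opt(\X(\D))^2\le\dist(\D,\mc O)^2+n\beta^2/\Lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Good factorizations obey the program.}
Let $\Y^\circ$ be the lower right block of $\Y$ minus $\beta\one\one^T$, and let $\bO(\Y)$ be a point of $\mc O$ nearest to $\Y^\circ$. We claim that $\dist(\Y^\circ,\mc O)\to0$ as $\Lambda\to\infty$, uniformly over $\|\D\|_F\le n$ and $\eps$-optimal $\Y$. This proves \eqref{eq:embed} for large $\Lambda$, by \eqref{eq:optupper} and the bounds $\|\D-\Y^\circ\|_F\le\|\X(\D)-\Y\|_F$ and $\dist(\D,\mc O)\le2n$.

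Suppose that $\dist(\Y^\circ,\mc O)$ stays bounded away from zero along a sequence with $\Lambda\to\infty$. The errors $\|\X(\D)-\Y\|_F$ are bounded by \eqref{eq:optupper}. Divide the upper block row of $\Y$ by $\Lambda^2$, multiply its first block column by $\Lambda$, and divide its second block column by $\Lambda$. The result is still in $\mc K$. Write it as $\binom{\U_1}{\U_2}(\V_0^T\ \V_1^T\ \V_2^T)$. Then
\[
\U_1\V_0^T\to\bH,\qquad\U_1\V_1^T\to\bH\W_1,\qquad\U_1\V_2^T\to\bH\W_2,\qquad\U_2\V_1^T\to\bC,
\]
and $\U_2\V_2^T=\Y^\circ+\beta\one\one^T$. Matrices of nonnegative rank less than $r$ form a closed set, so eventually $\U_1$ has no zero column. Rescale the terms so that the columns of $\U_1$ are unit vectors. By nonnegativity, $\V_0,\V_1,\V_2$ are then bounded. Pass to a subsequence along which they and $\U_1$ converge.

By Lemma~\ref{lem:rigid}, after a fixed scaling and permutation, $\U_1\to\bH$. Consequently $\V_2^T\to\W_2$ and $\V_1^T\to\W_1(\theta)$ for some admissible $\theta$. Every row of $\W_1(\theta)$ has a positive entry, either in the column of the equation $\sum_au_a=\beta$ or in one of the last two columns. So $\U_2$ is bounded too, and along a further subsequence it tends to some $\bar\U\ge0$ with $\bar\U\W_1(\theta)=\bC$. By \eqref{eq:tables}, $\Y^\circ$ tends to a point of $\mc O$, which is a contradiction.
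\end{proof}

\subsection{Hiding a selection in noise}

\begin{proposition}\label{prop:info}
Put $K=1000$ and $\alpha=1/(20K^2)$. Let $\eps\le K^{-2}$, $G\ge13$, $2\le N\le1/\eps$ and
\[
n=\big\lceil\sqrt{G\log N}/\eps\big\rceil .
\]
Suppose that there is a $(G,N)$-selector of size at most $r/36-1$, with at most $\alpha n$ tests and at most $\alpha n$ outputs. Then every $\eps$-accurate scheme for matrices with both dimensions at least $n+2r$ has at least $cn^2$ measurements. If it is two-sided, then $k_1+k_2\ge cn$.
\end{proposition}

\begin{proof}
Pad the table to size $n\times n$, using constant outputs and tests that only require the outputs to vanish. This takes one more form, the sum of the outputs. Apply Lemma~\ref{lem:embed}. To reach larger dimensions, add zero rows and columns to $\X(\D)$ and discard them from the answer. This preserves $\eps$-optimality.

Let $\bS$ be a uniformly random selection and $\Ga$ an independent $n\times n$ standard Gaussian matrix. Put
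\[
\D=\gamma\bS+\sigma\Ga,\qquad\gamma=K\eps,\qquad\sigma=\eps/\sqrt{\log N}.
\]
Then $\sigma^2n^2\le4G$. Let $\pi$ be a pair of independent uniform permutations of the $n$ rows and the $n$ columns that meet the block $\D$. We write $\D^\pi$ for the permuted block. Run the scheme on the permuted matrix $\X(\D)$, and undo the permutations in the answer to get $\Y$. Let $\hat\bS$ be a selection that picks, in each group, a cell where $\bO(\Y)$ equals $1$.

\medskip\noindent\textbf{Step 1: An $\eps$-optimal answer reveals most of $\bS$.}
We have $\E\|\D\|_F^2\le5G\le n^2/10$. So, with probability at least $0.8$, $\|\D\|_F\le n$ and $\Y$ is $\eps$-optimal. Assume this. Let $\Sigma$ be the sum of the squared entries of $\D$ over all cells of the groups. The tables $\bO(\Y)$ and $\hat\bS$ differ only in cells of the groups where $\hat\bS$ vanishes. By \eqref{eq:embed},
\[
\|\D-\hat\bS\|_F^2\le\|\D-\bO(\Y)\|_F^2+\Sigma\le(1+\eps)\|\D-\bS\|_F^2+\eps+\Sigma .
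\]
If $\hat\bS$ and $\bS$ differ in $w$ groups, then $\|\D-\hat\bS\|_F^2-\|\D-\bS\|_F^2=2\gamma w+2\sigma\langle\Ga,\bS-\hat\bS\rangle$. Therefore
\[
2\gamma w\le\Xi:=\eps\|\D-\bS\|_F^2+\eps+\Sigma+4\sigma\sum_{\text{groups}}\ \max_{(i,l)\text{ in the group}}|\Gamma_{il}| .
\]
The expectations of the four terms are at most $5\eps G$, $\eps G$, $\gamma^2G+\sigma^2GN\le3\eps G$ and $4\sigma G\sqrt{2\log(2N)}\le8\eps G$. So $\Xi\le170\eps G$ with probability at least $0.9$. Altogether, $w\le G/10$ with probability at least $0.7$.

A fixed selection differs from $\bS$ in at most $G/10$ groups with probability at most
\[
\binom G{\lfloor G/10\rfloor}N^{-0.9G}\le2^{G/2}N^{-0.9G}\le N^{-0.4G}.
\]
Let $\mc I$ be the mutual information between $\bS$ and the sketch, conditioned on $\pi$ and on the randomness of the scheme. Both of these are independent of $\bS$, so Fano's inequality gives
\begin{equation}\label{eq:fano}
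\mc I\ge0.7\cdot0.4\,G\log N-\log2\ge0.2\,G\log N .
\end{equation}

\medskip\noindent\textbf{Step 2: A small sketch carries too little information.}
Given $\pi$ and $\mc L$, the sketch is a known offset plus a linear function of $\D^\pi$. It is therefore equivalent to $P(\D^\pi)$, where $P$ is an orthogonal projection on $\R^{n\times n}$ that depends only on $\mc L$. Let $d$ be an upper bound on the rank of $P$. We may take $d=M$ in general, and $d=(k_1+k_2)n$ for a two-sided sketch. Mutual information is at most the average Kullback--Leibler divergence from any fixed law. Using the law of $\sigma P(\Ga)$, we get
\[
\mc I\le\frac{\gamma^2}{2\sigma^2}\,\E\|P(\bS^\pi)\|_F^2=\frac{K^2\log N}2\,\E\|P(\bS^\pi)\|_F^2 .
\]
Write $\bS=\bS_0+\bS_1$, where $\bS_0$ is the orthogonal projection of $\bS$ onto the space of matrices with zero row and column sums. Since $\bS$ has $G$ ones, lying in at most $\alpha n$ rows and $\alpha n$ columns,
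\[
\|\bS_1\|_F^2\le\big(\|\bS\one\|^2+\|\bS^T\one\|^2\big)/n\le2\alpha G .
\]
If $\mb x,\mb y\perp\one$ and $\boldsymbol\Pi$ is a uniform permutation matrix, then
$\E\,\boldsymbol\Pi\mb x(\boldsymbol\Pi\mb y)^T=\frac{\langle\mb x,\mb y\rangle}{n-1}(\I-\one\one^T/n)$. Apply this to the rows and then to the columns. Given $\bS$, the second moment operator of $\bS_0^\pi$ is $\|\bS_0\|_F^2/(n-1)^2$ times the projection onto the space above. Hence $\E\|P(\bS_0^\pi)\|_F^2\le Gd/(n-1)^2$, and
\[
\mc I\le K^2G\log N\Big(\frac d{(n-1)^2}+2\alpha\Big).
\]
Comparing with \eqref{eq:fano}, we obtain $d\ge(n-1)^2/(10K^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\lfloor r/C_3\rfloor$, with $C_3$ so large that the selectors of Lemma~\ref{lem:selectors} have size at most $r/36-1$. Choose $r_0$ so that $s\ge13$, and let $\eps_0$ be sufficiently small.

If $\log(1/\eps)\le r$, use Lemma~\ref{lem:selectors}(a) with $g=\min\{s^2,\lfloor\alpha^2s/(8\eps^2)\rfloor\}\ge s$. Here $G=gs$ and $N=2$. Then $n\ge\sqrt{gs/2}/\eps\ge2g/\alpha$, so there are at most $\alpha n$ tests and outputs. Moreover,
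\[
n\asymp\min\{r^{3/2}/\eps,\ r/\eps^2\}\asymp\kappa(r,\eps).
\]

If $\log(1/\eps)>r$, use Lemma~\ref{lem:selectors}(b) with $G=s^2$ and $N=\lfloor\eps^{-1/2}\rfloor$. The number of tests is at most $2s\log(1/\eps)\,\eps^{-1/2}\le\alpha s/\eps\le\alpha n$, and
\[
n\asymp r\sqrt{\log(1/\eps)}/\eps\asymp\kappa(r,\eps).
\]
In both cases $n+2r\lesssim\kappa(r,\eps)$, and Proposition~\ref{prop:info} completes the proof.
\end{proof}

\section{Conclusion and future directions}\label{sec:future}

A single oblivious two-sided sketch determines a near-optimal nonnegative factorization of any matrix. For $r\ge r_0$ and $\eps\le\eps_0$, the smallest sketch size that achieves this is $\kappa(r,\eps)$, up to absolute constants. The upper bound holds for every rank, but we have not determined the optimal size for $r<r_0$.

The main remaining question is computational. Problem (I) can be passed to standard NMF solvers, while the correction in problem (II) is built from exponentially large nets. It would be useful to have a correction that can be formed in little time and memory. We also do not know whether the regularized objective of \cite[Theorem~1]{CR} has a comparable guarantee. Finally, our hard instances are very badly scaled, and smaller sketches may suffice when $\|\X\|_F/\opt(\X)$ is moderate.

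\end{document}
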